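# Dating adaptive shifts without fossils: a sharp threshold for convergent Ornstein–Uhlenbeck models

Claude

*Autonomous unpublished manuscript*

## Summary

**1.** Under the Ornstein–Uhlenbeck model on an ultrametric tree, a small ancient shift in the optimum and a large recent one can have identical effects on living species. The ages of shifts are therefore thought to be out of reach without fossils.

**2.** We show that exact convergence can remove this obstacle when traits adapt at different rates. The shifts form a graph on the regimes, in which each shift has a combinatorial strength $s$. For parsimonious histories with $m$ traits and generic parameters, the age of a shift is identifiable if $1/m+1/s<1$, among all histories with no more shifts and no larger dimension. It is not identifiable if $1/m+1/s>1$. Neither the shifted branches nor the regimes need to be known.

**3.** Shifts that share a branch can also be separated. If no proper clade is a union of present-day regimes, then $K+1$ traits generically date all $K$ shifts, among histories with no more shifts and no more regimes.

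**4.** On a fixed tree with enough pairs of sister species, consider a parsimonious history with generic ages and a growing number of independent traits with bounded, unknown, continuously distributed parameters. A shift can then be dated consistently exactly when it lies on a cycle of the graph.

**Key-words:** adaptation, Ax–Schanuel theorem, convergent evolution, identifiability, phylogenetic comparative method, rigidity

## Introduction

Studies of adaptive radiation ask how often lineages moved to a new adaptive peak, which lineages moved, and when. The Ornstein–Uhlenbeck (OU) model with shifting optima gives these questions a statistical form (Hansen 1997; Butler & King 2004). Many methods now search a phylogeny for shifts (Ingram & Mahler 2013; Uyeda & Harmon 2014; Khabbazian *et al.* 2016; Zhang, Kenney & Ho 2024), often to learn whether separate lineages converged on the same peak (Mahler *et al.* 2013).

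The theory of these models has been mostly discouraging. Ho & Ané (2014) showed that the number and timing of shifts along a branch are not identifiable. Bastide, Mariadassou & Robin (2017) enumerated the equivalent placements of shifts on different branches, assuming no convergence. Bastide *et al.* (2018) treated several traits with a common adaptation rate. Khabbazian *et al.* (2016) concluded that, without fossils, shift detection estimates clusters of species and leaves open the number, position and time of the events that formed them.

Their method, ℓ1ou, nevertheless contains two ingredients that together give a clock. One is a multivariate model in which traits shift together but adapt at their own rates. The other, developed there for one trait, is convergence. Two lineages approaching the same peak lag behind it by amounts that depend on when they set out, and the lags of fast and slow traits depend on these times differently. Ho & Ané (2014) observed that disconnected regimes can help to identify the optima when the regime history is given. Here the history itself is unknown.

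We determine which shifts this clock can date and how many traits it needs. To our knowledge, these are the first identifiability and consistency results for the ages of OU shifts from extant species alone.

The closest mathematics is in rigidity theory. Our local count is the one for parallel drawings of a graph (Whiteley 1996). The comparison of two solutions through their shared stresses is due to Connelly (2005). A strict version of a local count characterizes global rigidity of body–hinge frameworks (Jordán, Király & Tanigawa 2016), and Gortler, Theran & Thurston (2019) allow the graph to be unknown. These results, and the general framework of Cruickshank *et al.* (2023), concern polynomial measurements. Ours are exponential. The main new step combines a bound on what stresses reveal with the transcendence theorem of Ax (1971).

The next two sections state the results, and a third illustrates them. Proofs are in Appendices S1–S6.

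## Identifiability of shift ages

### THE OU MODEL WITH UNKNOWN SHIFT AGES

We fix a rooted, binary, ultrametric tree with $n\ge3$ tips and arbitrary positive branch lengths. A *history* has $K$ shifts at distinct interior points of branches. They cut the tree into $K+1$ pieces, each assigned to one of $R$ regimes. Adjacent pieces have different regimes, and every regime contains at least one tip. Regime $r$ has optimum $\theta_r\in\mathbb R^m$.

Trait $j$ follows an OU process towards the current optimum, with adaptation rate $\alpha_j>0$ and variance rate $\sigma_j^2>0$. Its mean at the root is the root optimum $\theta_{0j}$. The root value is either fixed or stationary, with the same convention for all models compared. In this section, the Brownian terms of different traits may be correlated.

Let shift $k$ have age $t_k$, measured back from the present, and magnitude $\Delta_k\in\mathbb R^m$, the new optimum minus the old one. Let $u_k\in\{0,1\}^n$ indicate the tips below it. The tip means of trait $j$ are

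$$\mu_j=\theta_{0j}\mathbf 1+\sum_{k=1}^K J_{kj}u_k,\qquad J_{kj}=\Delta_{kj}\,(1-e^{-\alpha_jt_k}).\qquad\text{eqn 1}$$

The tip distribution determines $\mu$, and it also determines $\alpha$. Indeed, if the tree has height $T$, two tips with shared time $\tau\in(0,T)$ have correlation $e^{-2\alpha_j(T-\tau)}$ or $(e^{2\alpha_j\tau}-1)/(e^{2\alpha_jT}-1)$, depending on the root convention. Both decrease strictly in $\alpha_j$. The covariance does not involve the history.

The *type* of a history records the branches of its shifts, their order on each branch and the regimes of the pieces. A property is *generic* if it holds outside a Lebesgue-null set of parameters $(\alpha,\theta,t)$ of that type. The *dimension* of a type is the largest rank of the Jacobian of $\mu$ with respect to $(\theta,t)$.

A history is *parsimonious* if every piece contains a tip, as in the configurations returned by ℓ1ou. The vectors $\mathbf 1,u_1,\dots,u_K$ are then linearly independent.

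Any means can be fitted by giving each cluster of tips its own optimum, so a comparison must take complexity into account. A *rival* of a history is any history with no more shifts and no larger dimension. Its branches, regimes and parameters are otherwise arbitrary.

### THE REGIME GRAPH

The *regime graph* $G$ has one vertex for each regime and one edge for each shift, oriented from the old regime to the new one. It is connected, has no loops and may have parallel edges. Cycles are taken without regard to orientation. They are present exactly when some regime occupies more than one piece.

Changes in the optimum sum to zero around a cycle $C$. Hence

$$\sum_{k\in C}\pm\frac{J_{kj}}{1-e^{-\alpha_jt_k}}=0,\qquad j=1,\dots,m.\qquad\text{eqn 2}$$

A set $B$ of shifts with $z(B)$ independent cycles thus gives $m\,z(B)$ equations in $|B|$ ages. We put

$$\delta(B)=m\,z(B)-|B|,\qquad c=\max_B\delta(B)\ge0.$$

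The *strength* of a connected graph $H$ (Cunningham 1985) is

$$s(H)=\min_{\mathcal P}\frac{\text{number of edges joining different parts of }\mathcal P}{|\mathcal P|-1},$$

where $\mathcal P$ ranges over partitions of its vertices into at least two parts. The strength $s_k$ of shift $k$ is the largest strength of a connected subgraph of $G$ containing it. We call the shift *strong* if $1/m+1/s_k<1$, and write $F$ for the set of strong shifts.

One more definition is needed to locate a shift. Given a set $B$ containing $k$, consider the tips that can be reached from $k$ along the tree without crossing a shift outside $B$. We say that $k$ is *anchored in $B$* if these tips have at least three distinct ancestors at age $t_k$. With only two ancestors, the shift may be transferable from one to the other, as happens on the two branches at the root.

### A THRESHOLD FOR PARSIMONIOUS HISTORIES

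**Theorem 1.** *A parsimonious type has dimension $m(K+1)-c$, and $c>0$ if and only if some shift is strong. For generic parameters, the following hold for every shift $k$.*

*(a) If $1/m+1/s_k<1$, every rival with the same tip distribution has a shift of age exactly $t_k$. If $k$ is anchored in $F$, that shift also has the same branch and magnitude.*

*(b) If $1/m+1/s_k>1$, then $t_k$ takes a whole interval of values among histories of the same type with the same tip distribution.*

*(c) If $1/m+1/s_k=1$, then $t_k$ takes finitely many values among those histories.*

The criterion applies shift by shift. A strong shift is dated even when the rest of the history cannot be.

**Corollary 1.** *Suppose that every shift of a parsimonious history is strong and that none lies on a branch adjacent to the root. Then, generically, no other history with at most $K$ shifts and $R$ regimes has the same tip distribution. Every shift is strong if $m\ge2$ and $G$ is 4-edge-connected, or if $m\ge3$ and $G$ is 3-edge-connected.*

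The dates are also stable under small errors.

**Corollary 2.** *For a generic parsimonious history there are constants $C,\epsilon_0>0$ with the following property. Any rival whose $(\alpha',\mu')$ lies within distance $\epsilon\le\epsilon_0$ of $(\alpha,\mu)$ has, for each strong shift $k$, a shift with age within $C\epsilon$ of $t_k$.*

### SEVERAL SHIFTS ON ONE BRANCH

We now drop parsimony. A lineage may, for instance, enter a regime and leave it again between two speciation events.

Let $L\subset\mathbb R^n$ be the span of the indicators of the present-day regimes. Suppose that no branch subtends a union of these regimes, so that no $u_k$ lies in $L$. Let $\kappa\le K$ be the smallest number of groups into which the shifts can be divided so that, within each group, the $u_k$ are linearly independent modulo $L$.

**Theorem 2.** *Suppose that no branch subtends a union of present-day regimes and that $m\ge\kappa+1$. Generically, every history with at most $K$ shifts, at most $R$ regimes and the same tip distribution has exactly $K$ shifts, with the same ages. Each shift that is not on a branch adjacent to the root also keeps its branch and magnitude.*

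The number of traits must grow with the number of shifts per branch. The derivatives of $\mu$ with respect to the ages on one branch lie in a space of dimension $m$, so more than $m$ such ages cannot be generically identifiable.

## Estimation from many traits

Adding species to a tree of bounded height does not make OU means consistently estimable (Ho & Ané 2013). We instead fix the tree and the history, and let the number of traits grow.

Suppose that the vectors $(\alpha_j,\sigma_j,\theta_{\cdot j})$ are drawn independently from an unknown law $\Lambda$, and that traits evolve independently given these vectors. We assume that $\Lambda$ has a density and that its support lies in the interior of a known compact box. The box bounds all optima by a common constant and bounds $\alpha_j$ and $\sigma_j$ away from $0$ and $\infty$. Thus the noise does not vanish, and the parameters of an individual trait cannot be estimated consistently.

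A *cherry* is a pair of sister tips, and its age is that of their parent. Let $F_\infty$ be the set of shifts that lie on a cycle of $G$, or equivalently that have $s_k>1$.

**Theorem 3.** *Let the history be parsimonious, with ages that are linearly independent over $\mathbb Q$. Suppose that the tree has at least $2K+2$ cherries of distinct ages.*

*(a) There is an estimated history, computed from the data, the tree and the box alone, with the following properties as $m\to\infty$. It has $K$ shifts and $R$ regimes with probability tending to one. The set of ages of its shifts on cycles converges in probability, in Hausdorff distance, to $\{t_k:k\in F_\infty\}$. For each $k$ anchored in $F_\infty$, it has a shift whose position on the tree converges in probability to that of $k$.*

*(b) The age of any shift outside $F_\infty$ can be changed, together with $\Lambda$, without changing the law of the data.*

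The condition on the ages holds almost everywhere. The estimator is defined in Appendix S6.

## Illustrations

Suppose that two disjoint clades leave the ancestral regime for the same new peak. Take two traits with half-lives $1$ and $1/2$. Let the clade means differ from the ancestral optimum by $(6,15)$ and $(4,12)$, and write $x_k=2^{-t_k}$. Equation 2 gives

$$\frac{1-x_1}{1-x_2}=\frac64,\qquad\frac{1-x_1^2}{1-x_2^2}=\frac{15}{12}.$$

The first trait alone leaves a line of solutions. Dividing the equations gives $(1+x_1)/(1+x_2)=5/6$, so $t_1=2$, $t_2=1$ and $\Delta=(8,16)$.

This example has $m=s_k=2$ and lies on the boundary. Two unrelated peaks fit the same means with arbitrary ages, and that type has the same dimension. The strict inequality in Theorem 1(a) therefore cannot be dropped. A third trait gives $c=1$, so that convergence imposes an equality on the means and generically excludes all rivals with other ages.

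| Regime graph | Strength | Fewest traits making the shifts strong |
|---|---|---|
| No cycle (no convergence) | $1$ | no number suffices |
| Two transitions between two regimes | $2$ | $3$ |
| Three or more transitions between two regimes | $\ge3$ | $2$ |
| One cycle through $\ell$ regimes | $\ell/(\ell-1)$ | $\ell+1$ |

With four traits, the number used in the *Anolis* analysis of Khabbazian *et al.* (2016), every shift on a cycle of length two or three is strong.

## Discussion

The familiar ambiguity about the timing of shifts is the case $s_k=1$ of a more general picture. For parsimonious histories with unknown ages, convergence lowers the dimension of the model exactly when some shift is strong, and every such shift is generically datable. With one trait, convergence never lowers the dimension. The count $m(K+1)-c$ should be relevant to information criteria for convergent models.

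The results also bear on the convention of placing each shift at the start of its branch. Without convergence this costs nothing. With a strong shift it is a real restriction. The proof of Theorem 1(a) allows rival shifts to lie at nodes, so generically no rival obeying the convention reproduces the true means.

The clock has limitations. It relies on exact convergence and on adaptation rates that are constant over the tree. It also needs unequal rates: if all $\alpha_j$ coincide, the factors $1-e^{-\alpha t_k}$ can be rescaled together, and no age is identifiable. Precision will be poor for shifts that are many half-lives old, and we have not bounded the constant in Corollary 2. Theorem 3 gives neither a rate of convergence nor a fast algorithm. The exact threshold for non-parsimonious histories also remains open.

## References

Ax, J. (1971) On Schanuel's conjectures. *Annals of Mathematics*, **93**, 252–268.

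Bastide, P., Ané, C., Robin, S. & Mariadassou, M. (2018) Inference of adaptive shifts for multivariate correlated traits. *Systematic Biology*, **67**, 662–680.

Bastide, P., Mariadassou, M. & Robin, S. (2017) Detection of adaptive shifts on phylogenies by using shifted stochastic processes on a tree. *Journal of the Royal Statistical Society: Series B*, **79**, 1067–1093.

Butler, M.A. & King, A.A. (2004) Phylogenetic comparative analysis: a modeling approach for adaptive evolution. *The American Naturalist*, **164**, 683–695.

Connelly, R. (2005) Generic global rigidity. *Discrete & Computational Geometry*, **33**, 549–563.

Cruickshank, J., Mohammadi, F., Nixon, A. & Tanigawa, S. (2023) Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.

Cunningham, W.H. (1985) Optimal attack and reinforcement of a network. *Journal of the ACM*, **32**, 549–561.

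van den Dries, L. (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge.

Gortler, S.J., Theran, L. & Thurston, D.P. (2019) Generic unlabeled global rigidity. *Forum of Mathematics, Sigma*, **7**, e21.

Hansen, T.F. (1997) Stabilizing selection and the comparative analysis of adaptation. *Evolution*, **51**, 1341–1351.

Ho, L.S.T. & Ané, C. (2013) Asymptotic theory with hierarchical autocorrelation: Ornstein–Uhlenbeck tree models. *Annals of Statistics*, **41**, 957–981.

Ho, L.S.T. & Ané, C. (2014) Intrinsic inference difficulties for trait evolution with Ornstein–Uhlenbeck models. *Methods in Ecology and Evolution*, **5**, 1133–1146.

Ingram, T. & Mahler, D.L. (2013) SURFACE: detecting convergent evolution from comparative data by fitting Ornstein–Uhlenbeck models with stepwise Akaike information criterion. *Methods in Ecology and Evolution*, **4**, 416–425.

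Jordán, T., Király, C. & Tanigawa, S. (2016) Generic global rigidity of body–hinge frameworks. *Journal of Combinatorial Theory, Series B*, **117**, 59–76.

Khabbazian, M., Kriebel, R., Rohe, K. & Ané, C. (2016) Fast and accurate detection of evolutionary shifts in Ornstein–Uhlenbeck models. *Methods in Ecology and Evolution*, **7**, 811–824.

Kiefer, J. & Wolfowitz, J. (1956) Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, **27**, 887–906.

Lempel, A., Even, S. & Cederbaum, I. (1967) An algorithm for planarity testing of graphs. *Theory of Graphs* (ed. P. Rosenstiehl), pp. 215–232. Gordon and Breach, New York.

Mahler, D.L., Ingram, T., Revell, L.J. & Losos, J.B. (2013) Exceptional convergence on the macroevolutionary landscape in island lizard radiations. *Science*, **341**, 292–295.

Oxley, J. (2011) *Matroid Theory*, 2nd edn. Oxford University Press, Oxford.

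Uyeda, J.C. & Harmon, L.J. (2014) A novel Bayesian method for inferring and interpreting the dynamics of adaptive landscapes from phylogenetic comparative data. *Systematic Biology*, **63**, 902–918.

Varchenko, A. (1995) Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Mathematica*, **97**, 385–401.

Whiteley, W. (1996) Some matroids from discrete applied geometry. *Contemporary Mathematics*, **197**, 171–311.

Wilkie, A.J. (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, **9**, 1051–1094.

Zhang, W., Kenney, T. & Ho, L.S.T. (2024) Evolutionary shift detection with ensemble variable selection. *BMC Ecology and Evolution*, **24**, 11.

## Supporting Information

### Appendix S1. Dimension and local identifiability

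A *tension* on an edge set $B$ is the vector of differences, along its edges, of a function on the vertices. A *circulation* is a vector orthogonal to all tensions. Circulations form a space $Z(B)$ of dimension $z(B)$, and tensions form a space of dimension $r(B)=|B|-z(B)$. Thus $\delta(B)=(m-1)|B|-m\,r(B)$. An edge is a *bridge* if it lies on no cycle, or equivalently if its indicator is a tension.

We write

$$x_{kj}=e^{-\alpha_jt_k},\qquad y_{kj}=1-x_{kj},\qquad g_{kj}=\alpha_jx_{kj}/y_{kj},\qquad v_{kj}=\Delta_{kj}g_{kj}.$$

Distinct monomials in the $x_{kj}$ are exponentials of polynomials with nonconstant differences. The $x_{kj}$ are therefore algebraically independent over the rational functions of the parameters. In generic rank calculations, we may treat either the $x_{kj}$ or the $v_{kj}$ as free variables.

**Lemma 1.** *The set $F$ is the unique smallest maximizer of $\delta$, and it has no bridges. A shift belongs to some maximizer if and only if $(m-1)s_k\ge m$.*

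*Proof.* For $m=1$ the only maximizer is empty, so assume $m\ge2$. Let $B$ be a maximizer and $H$ a connected subgraph whose vertices meet $p$ components of $B$, counting isolated vertices as components. Adding $H$ raises $r$ by $p-1$, so

$$\delta(B\cup H)-\delta(B)=(m-1)|H\setminus B|-m(p-1)\ge\{(m-1)s(H)-m\}(p-1).$$

If $(m-1)s(H)\ge m$, then $B\cup H$ is a maximizer. If the inequality is strict, then $p=1$ and $H\subset B$.

Conversely, partition a component of $B$ into $p\ge2$ parts, with $e$ crossing edges. Deleting these edges changes $\delta$ by at least $m(p-1)-(m-1)e$. Hence $(m-1)e\ge m(p-1)$, strictly if $B$ is an inclusion-minimal maximizer. This proves both characterizations. The components of $F$ have strength above one, so they have no bridges. ∎

A *stress* on $B$ is a matrix $\psi\in\mathbb R^{B\times m}$ whose columns are circulations and whose rows satisfy

$$\psi_k\cdot v_k=0,\qquad k\in B.\qquad\text{eqn 3}$$

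**Lemma 2.** *Generically, the stresses on $B$ form a space of dimension $\max_{A\subset B}\delta(A)$. When $B$ contains all shifts and $k$ belongs to no maximizer, equation $k$ in eqn 3 is a linear combination of the others on $Z(B)^m$.*

*Proof.* Let $e_k$ be the $k$th coordinate functional on $Z(B)$. Equation $k$ is the functional $e_k\otimes v_k$. The maximal minors of a family of these functionals are multilinear in the $v_k$. The family is therefore generically independent exactly when it is independent for some choice of coordinate vectors $v_k$. This means that it splits into $m$ sets, on each of which the $e_k$ are independent.

By the matroid union theorem (Oxley 2011), the largest such subset of $I\subset B$ has size

$$\min_{C\subset I}\{|I\setminus C|+m\operatorname{rank}(e_k:k\in C)\}.$$

The rank here is $z(B)-z(B\setminus C)$. With $A=B\setminus C$, the equations indexed by $I$ have a solution space of dimension

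$$\max_{B\setminus I\subset A\subset B}\{m\,z(A)-|A\cap I|\}.$$

Taking $I=B$ proves the first claim. Taking $I=B\setminus\{k\}$ gives $1+\max_{A\ni k}\delta(A)\le c$, which proves the second. ∎

*Proof of the dimension formula and Theorem 1(b).* Let $V=\operatorname{span}(\mathbf 1,u_1,\dots,u_K)$. For a covector $\omega=(\omega_j)$ on $V^m$, put $\psi_{kj}=y_{kj}\,\omega_j(u_k)$. By eqn 1, $\omega$ annihilates the derivatives of $\mu$ in $\theta$ exactly when every $\omega_j(\mathbf 1)$ vanishes and every column of $\psi$ is a circulation. It annihilates the derivative in $t_k$ exactly when $\psi_k\cdot v_k=0$.

The annihilator of the Jacobian is thus the stress space, and the dimension is $d=m(K+1)-c$. By Lemma 1, $c>0$ exactly when $F$ is nonempty.

In case (b), Lemmas 1 and 2 give a relation $\sum_l\dot t_l\,e_l\otimes v_l=0$ with $\dot t_k\ne0$. Then $\dot\Delta_{lj}=-\dot t_lv_{lj}$ is a tension for each $j$, and this variation has $\dot J=0$. At a generic point, the constant rank theorem gives a curve with this tangent along which $\alpha$ and $\mu$ are constant. ∎

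**Relaxed models.** Let $B$ be a maximizer of $\delta$. The *relaxed model on $B$* is the map $f:q\mapsto(\alpha,\mu)$ given by eqn 1, where $q$ consists of:

- the rates $\alpha$ and the root optimum $\theta_0$;
- a tension $\Delta_{\cdot j}$ on $B$ for each trait;
- arbitrary ages $t_k>0$ for $k\in B$;
- free values $J_{kj}$ for $k\notin B$.

There are $m+d$ parameters. The calculation above identifies the annihilator of the Jacobian at fixed $\alpha$ with the stresses on $B$, which have dimension $\delta(B)=c$. Hence $f$ is generically an immersion.

The analytic map from the parameters of the history to $q$ is generically a submersion, since its composition with $f$ has rank $m+d$. It therefore pulls null sets back to null sets.

### Appendix S2. What the stresses determine

Consider the relaxed model on $F\ne\emptyset$, and treat the $x_{kj}$ as free variables in place of the ages. Let $S\subset(V^m)^*$ be the annihilator just described. Let $\mathbb K$ be the field generated over $\mathbb C$ by $\alpha$, $\mu$ and the ratios of the Plücker coordinates of $S$. All of these are rational functions of the free variables.

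**Lemma 3.** *For every $k\in F$, the field $\mathbb K(x_{k1},\dots,x_{km})$ has transcendence degree at most $m-2$ over $\mathbb K$.*

*Proof.* Split $F$ into its blocks, the classes of edges lying on a common cycle. Each block has at least two edges. Tensions and circulations decompose as direct sums over blocks. We use $\circ$ for entrywise products.

*Step 1.* Call a tension $\Delta$ and a circulation $\psi$ a *nondegenerate pair* if the only vectors $\eta$ for which $\eta\circ\Delta$ is a tension and $\eta\circ\psi$ is a circulation are those constant on blocks. Such constant vectors always qualify, so nondegeneracy is a maximal rank condition. We show that it can be met, by a positivity argument like that of Varchenko (1995).

Fix an edge $k_0$ in a block. The vertices of the block can be numbered so that the ends of $k_0$ are lowest and highest, and every other vertex has both a lower and a higher neighbour (Lempel, Even & Cederbaum 1967). Let $\Delta$ be the tension of this numbering. Every edge other than $k_0$ lies on an increasing path from the lowest vertex to the highest. Close these paths through $k_0$ and add their unit flows. This gives a circulation with $\psi_k\Delta_k>0$ for all $k\ne k_0$.

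Given $\eta$ as above, subtract a constant to make $\eta_{k_0}=0$. Orthogonality of tensions and circulations gives $\sum_k\eta_k^2\psi_k\Delta_k=0$ on the block, so $\eta=0$ there.

*Step 2.* Put $w_{kj}=\psi_{kj}\Delta_{kj}$, so that eqn 3 reads $w_k\cdot g_k=0$. We find $(\alpha,\Delta,g)$ and a stress $\psi$ such that:

1. the functionals $e_k\otimes v_k$, $k\in F$, are independent;
2. each pair $(\Delta_{\cdot j},\psi_{\cdot j})$ is nondegenerate;
3. on each block, the matrix with entries $w_{kj}(g_{kj}+\alpha_j)$ has rank at least two.

The tuples satisfying eqn 3 with all $w_{kj}\ne0$ are parametrized rationally by $\alpha$, $\Delta$, $\psi$ and $(g_{kj})_{j\ge2}$, on solving for $g_{k1}$. Each condition is Zariski open in these variables. It suffices to satisfy them separately.

For condition 1, start at a generic point. Since $F$ is the smallest maximizer, Lemma 2 shows that the functionals are independent and that the stresses vanishing on any given row form a proper subspace. Choose a stress with no zero row. As $F$ has no bridges, a small perturbation within $Z(F)^m$ makes all its entries nonzero. A small change in each $g_k$ then restores eqn 3 and preserves independence.

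Condition 2 follows from Step 1. For condition 3, choose $\alpha$ with $w_k\cdot\alpha\ne0$ for all $k$. As $g_k$ varies subject to eqn 3, row $k$ ranges over all vectors with entry sum $w_k\cdot\alpha$. Since $m\ge2$, two rows in each block can be made independent.

The three conditions thus hold together at some point, where we may also take all $\alpha_j$ and $g_{kj}+\alpha_j$ nonzero. By condition 1 the stress space varies continuously nearby. Since $y_{kj}=\alpha_j/(g_{kj}+\alpha_j)$, there is an open set of $(\alpha,\Delta,x)$ on which some stress satisfies conditions 2 and 3.

*Step 3.* Take a generic point in this open set and a tangent vector along which $\alpha$, $\mu$ and $S$ have zero derivative. The covector $\omega\in S$ of the chosen stress can be continued within $S$ with $\dot\omega=0$.

Put $\eta_{kj}=\dot y_{kj}/y_{kj}$. From $\dot J=0$ and $\dot\omega=0$ we obtain

$$\dot\Delta=-\eta\circ\Delta,\qquad\dot\psi=\eta\circ\psi,\qquad\dot w=0.$$

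By condition 2, $\eta_{kj}$ has a common value $\eta_j$ on a given block. Also $\dot g_{kj}=-(g_{kj}+\alpha_j)\eta_{kj}$. Differentiating $w_k\cdot g_k=0$ gives

$$\sum_jw_{kj}(g_{kj}+\alpha_j)\,\eta_j=0$$

for every $k$ in that block. By condition 3, the possible vectors $(\dot x_{k1},\dots,\dot x_{km})$ span at most $m-2$ dimensions. The Jacobian criterion for algebraic independence completes the proof. ∎

### Appendix S3. Recovering shifts from a family of mean spaces

We write $u\otimes b$ for the linear map $e\mapsto b(e)u$.

**Lemma 4.** *Let $L\subset\mathbb R^n$ be a subspace with inclusion map $\iota$, and let*

$$W(a)=\iota-\sum_{k=1}^Ne^{-at_k}u_k\otimes b_k,\qquad W'(a)=\iota-\sum_{l=1}^{N'}e^{-at'_l}u'_l\otimes b'_l,$$

*where $N'\le N$ and the $b_k,b'_l$ are linear functionals on $L$. Suppose that no $u_k$ or $u'_l$ lies in $L$, that all $b_k\ne0$, that all ages are positive, and that the $t_k$ are linearly independent over $\mathbb Q$.*

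*If $W(a)$ and $W'(a)$ have the same image for all large $a$, then $N'=N$. After renumbering, there are nonzero scalars $\varepsilon_k$ such that*

$$t'_k=t_k,\qquad b'_k=\varepsilon_kb_k,\qquad u_k-\varepsilon_ku'_k\in\bigcap_l\ker b_l\subset L.$$

*Moreover, if $W(a)$ is injective and $W(a)e=W'(a)e'$, then $b'_k(e')=\varepsilon_kb_k(e)$.*

*Proof.* Let $\pi$ be a projection onto $L$ and put $Q=I-\pi$. For large $a$, the image of $W(a)$ is the graph of $\Psi=QW(\pi W)^{-1}$. This is a convergent power series in $x_k=e^{-at_k}$, with no constant term and with linear part $-\sum_kx_k\,Qu_k\otimes b_k$. Define $\Psi'$ in the same way.

The expansions of $\Psi=\Psi'$ in exponentials of $a$ have finitely many exponents below any bound, so their coefficients agree. By rational independence, the coefficient of $e^{-at_k}$ is $-Qu_k\otimes b_k\ne0$. Hence each $t_k$ is a nonnegative integer combination of those $t'_l$ with $b'_l\ne0$. It follows that $N'=N$, that all $b'_l\ne0$, and that the $t'_l$ are rationally independent.

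The same argument now applies in reverse. The two sets of ages freely generate the same additive monoid, so they coincide. After renumbering, $\Psi=\Psi'$ as power series in $x$. Their linear terms give $b'_k=\varepsilon_kb_k$ and $\zeta_k:=u_k-\varepsilon_ku'_k\in L$.

For small $x$, the map $Q-\Psi\pi$ annihilates both $W$ and $W'$. It therefore annihilates $W'-W=\sum_kx_k\,\zeta_k\otimes b_k$. The quadratic terms of this identity are

$$\sum_{k,l}x_kx_l\;b_l(\zeta_k)\;Qu_l\otimes b_k=0.$$

The coefficient of $x_k^2$ gives $b_k(\zeta_k)=0$. For $l\ne k$ we get

$$b_l(\zeta_k)\,Qu_l\otimes b_k+b_k(\zeta_l)\,Qu_k\otimes b_l=0.$$

If $b_l(\zeta_k)$ were nonzero, then $b_l$ would be proportional to $b_k$, contradicting $b_k(\zeta_k)=0$. So every $b_l$ vanishes on every $\zeta_k$.

Finally, $W\zeta_k=\zeta_k$, so $W'e'=W\bigl(e'+\sum_kx_kb_k(e')\zeta_k\bigr)$. Injectivity gives $b_k(e)=b_k(e')$, which proves the last claim. ∎

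### Appendix S4. Global identifiability

We use two results from the literature.

First, the real field with exponentiation is o-minimal (Wilkie 1996). All parameter sets and maps in this appendix and the next are definable in it. We use the following consequences (van den Dries 1998):

- A definable set either has interior or has null closure.
- A definable relation admits a definable choice function, which is $C^1$ on some open set if its domain has interior.
- A definable family of infinite sets over a base of dimension $D$ has dimension above $D$.
- A definable set of dimension $D$ is locally a $C^1$ submanifold outside a definable subset of smaller dimension.

Secondly, let $h_1,\dots,h_N$ be analytic functions of $q\in\mathbb R^D$ on a connected open set, linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has rank $\rho$, then $\mathbb C(h,e^h)$ has transcendence degree at least $N+\rho$ over $\mathbb C$ (Ax 1971). Adjoining $D-\rho$ coordinates whose differentials are independent of the $dh_i$ raises this degree by $D-\rho$. Consequently,

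$$\operatorname{trdeg}_{\mathbb C(q)}\mathbb C(q,h,e^h)\ge N.\qquad\text{eqn 4}$$

**Lemma 5.** *Let $f$ and $f'$ be definable analytic maps on open sets of dimensions $D\ge D'$, with $f$ generically an immersion. Let $\Gamma$ be a definable set of pairs $(q,q')$ with $f(q)=f'(q')$. If its projection to $q$ is not null, then $D'=D$, and $\Gamma$ contains the graph of an analytic diffeomorphism between open sets on which both maps are immersions.*

*Proof.* Choose $q'$ as a $C^1$ function of $q$ on an open set where $f$ is an immersion. The chain rule forces $D'=D$, makes $dq'/dq$ invertible and makes $f'$ an immersion. Locally, $q'$ is the composition of $f$ with an analytic left inverse of $f'$. ∎

*Proof of Theorem 1(a). Step 1: reduction.* The means of two pieces differ by a nonempty signed sum of terms $J_{kj}$, which is generically nonzero. Thus each trait has $K+1$ distinct means. A rival with these means must have exactly $K$ shifts, be parsimonious and group the tips in the same way. In particular, it has the same space $V$.

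There are finitely many such types. Fix one, and mark its quantities with primes. Let $f$ and $f'$ be the relaxed models on $F$ and $F'$, and put

$$U=\operatorname{span}(\mathbf 1,\ u_l:l\notin F).$$

We claim that, for almost every $q$, the equality $f(q)=f'(q')$ implies that each $k\in F$ has a partner $l\in F'$ and a scalar $\varepsilon$ with

$$t'_l=t_k,\qquad u_k-\varepsilon u'_l\in U,\qquad\Delta'_l=\varepsilon\Delta_k.\qquad\text{eqn 5}$$

Suppose not. Lemma 5 gives an analytic diffeomorphism $q\leftrightarrow q'$ of connected open sets, along which $f=f'$ and this conclusion fails. The two images have the same tangent spaces and $\alpha=\alpha'$. Hence $S=S'$.

*Step 2: the ages are linearly related.* Use $q'$ as coordinates. The entries of $\alpha$ and $\mu$, and the Plücker ratios of $S$, lie in the field $\mathbb M=\mathbb C(q',x')$. This field has transcendence degree $m|F'|$ over $\mathbb C(q')$. Fix $k\in F$. By Lemma 3, adjoining $x_{k1},\dots,x_{km}$ to $\mathbb M$ adds at most $m-2$ to that degree.

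Let $\nu$ be the dimension over $\mathbb Q$ of the span of $\alpha_1t_k,\dots,\alpha_mt_k$, modulo constants and the functions $\alpha_jt'_l$. Apply eqn 4 to the functions $-\alpha_jt'_l$ and to $\nu$ independent functions $-\alpha_jt_k$. The resulting field lies in $\mathbb M(t_k,x_{k1},\dots,x_{km})$. Therefore $\nu\le m-1$, and $\nu\le m-2$ if $t_k\in\mathbb C(q')$.

The first bound gives a relation

$$\ell(\alpha)\,t_k=\sum_{l\in F'}\ell_l(\alpha)\,t'_l+\gamma,$$

where $\ell\ne0$ and the $\ell_l$ are linear forms with rational coefficients, and $\gamma$ is constant. Thus $t_k\in\mathbb C(q')$, and the second bound applies. It gives another such relation, with coefficients $\tilde\ell,\tilde\ell_l,\tilde\gamma$, in which $\tilde\ell$ is not proportional to $\ell$.

Eliminate $t_k$. Since $\alpha$ and $t'$ are independent coordinates, $\tilde\ell\,\ell_l=\ell\,\tilde\ell_l$ and $\tilde\ell\gamma=\ell\tilde\gamma$. Hence $\gamma=0$, and each $\ell_l$ is a rational multiple of $\ell$. So $t$ is a fixed linear function of $t'$. By symmetry $t'$ is a fixed linear function of $t$, and $|F|=|F'|$.

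*Step 3: the ages are equal.* Put

$$L=U\oplus\Bigl\{\sum_{k\in F}\Delta_ku_k:\ \Delta\text{ a tension on }F\Bigr\},$$

and let $b_k$ be the coefficient of $u_k$, for $k\in F$. The possible means of a trait with rate $a$ form the image of the map $W(a)$ in Lemma 4. This map is injective for every $a>0$. We have $b_k\ne0$ because $G$ has no loops, and $u_k\notin L$ because $F$ has no bridges. The same statements hold for the rival.

Choose a point of our open set with rationally independent ages. Vary all coordinates other than $t$. By Step 2, $t'$ stays fixed. Meanwhile $\mu_1$ covers an open subset of the image of $W(\alpha_1)$, which is therefore contained in that of $W'(\alpha_1)$.

By symmetry the two images agree for $a$ in an interval, and by analyticity they agree for all $a>0$. Letting $a\to\infty$ gives $L=L'$. Lemma 4 now yields eqn 5 at the chosen point, a contradiction. The claim follows, and it transfers to generic histories by Appendix S1.

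*Step 4: the branch.* Consider the tips reachable from $k$ without crossing a shift outside $F$. Every vector in $U$ is constant on them, whereas $u_k$ takes both values by parsimony. By eqn 5, $u'_l$ equals either $u_k$ or $1-u_k$ on these tips.

In the second case, all of them descend from two points of age $t_k$, so $k$ is not anchored. In the first case, the two shifts have the same age and a common descendant. They are then the same point, and $\varepsilon=1$. ∎

*Proof of Theorem 1(c).* Take a maximizer containing $k$ and its relaxed model $f$, with $D=m+d$ parameters. Suppose that the points in infinite fibres of $f$ formed a set with interior. Their image would have dimension $D$, and the fibres over it would form a set of dimension above $D$. This is impossible, so almost every point lies in a finite fibre. ∎

*Proof of Corollary 1.* Here $c=m(K-R+1)-K$, so $d=mR+K$. Every history with at most $K$ shifts and $R$ regimes is therefore a rival. All shifts are anchored, since at least three lineages exist at the age of any shift off the root branches. Generic ages are distinct, so Theorem 1(a) matches all $K$ positions and magnitudes. Equation 1 then determines $\theta_0$, and hence all optima. These are generically distinct, so the regimes agree too.

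In an $\ell$-edge-connected graph, a partition into $p$ parts has at least $\ell p/2$ crossing edges. The strength thus exceeds $\ell/2$, which gives the last statement. ∎

*Proof of Corollary 2.* A rival with means close enough to $\mu$ has one of the types in Step 1. Let $X$ be the union of the images of their relaxed models. It is definable and has dimension $D=m+d$.

For almost every $q_0$, the set $X$ is a $D$-dimensional submanifold near $f(q_0)$, and $q_0$ has a neighbourhood on which $f$ is an embedding and the claim of Step 1 holds. The image of this neighbourhood is a neighbourhood of $f(q_0)$ in $X$. A sufficiently close rival therefore has $(\alpha',\mu')=f(q)$ with $\|q-q_0\|\le C\epsilon$. Apply eqn 5 at $q$. ∎

### Appendix S5. Several shifts on one branch

*Proof of Theorem 2.* Identify the optima of one trait with an element of $L$, by giving each tip the optimum of its present regime. Let $b_k$ be the new optimum minus the old optimum at shift $k$. Equation 1 becomes $\mu_j=W(\alpha_j)\theta_{\cdot j}$, with $W$ as in Lemma 4.

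We first show that $\kappa$ traits give a generic immersion. Assign one trait to each of the $\kappa$ groups of shifts. Treat the $x_{kj}$ as free variables, and set $x_{kj}=\epsilon$ if $k$ is in group $j$ and $x_{kj}=0$ otherwise. The Jacobian column for $t_k$ is $(\alpha_jx_{kj}\Delta_{kj}u_k)_j$. Divide these columns by $\epsilon$ and let $\epsilon\to0$.

The limit is block diagonal. Its $j$th block consists of a basis of $L$ and nonzero multiples of the $u_k$ in group $j$, so it has full column rank. Further traits preserve full rank because $W$ is generically injective.

Suppose that the conclusion fails on a set that is not null, for some competing type. Apply Lemma 5 to the full parameters $(\alpha,\theta,t)$ of the two types. It gives a local diffeomorphism along which the conclusion fails, and it forces $K'=K$ and $R'=R$.

Delete trait 1 from the observations. Since $m-1\ge\kappa$, the kernel of the resulting differential consists generically of the $R+1$ directions $(\alpha_1,\theta_{\cdot1})$. The diffeomorphism carries it to the corresponding kernel for the competitor. That kernel has the same dimension and contains the directions $(\alpha'_1,\theta'_{\cdot1})$, so it equals their span. Thus $t'$ stays fixed when $(\alpha_1,\theta_{\cdot1})$ varies.

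Choose such a point with rationally independent ages. The images of $W(a)$ and $W'(a)$ agree for $a$ near $\alpha_1$. By analyticity, all minors of order $R+1$ of $[W(a),W'(a)]$ vanish identically. Both maps have rank $R$ for large $a$, so their images agree there, and $L'=L$.

By hypothesis no $u_k$ or $u'_l$ lies in $L$, so Lemma 4 applies and matches the ages. Since $G$ is connected, the common kernel of the $b_l$ consists of the constant vectors. Hence either $u'_k=u_k$ and $\varepsilon_k=1$, or $u'_k=\mathbf 1-u_k$. In the first case the branch and magnitude agree. The second occurs only on the two root branches. The conclusion holds at the chosen point, a contradiction. ∎

### Appendix S6. Consistency with many traits

**The estimator.** Measure the distance between two laws on $\mathbb R^n$ by the $L^2$ distance between their characteristic functions, with standard Gaussian weight. A *candidate* consists of a parsimonious type, ages in the closed branches and any probability law on the box. It defines a law for the tip vector of one trait.

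Order the pairs $(K',R')$ lexicographically. Take the first pair for which some candidate lies within $m^{-1/4}$ of the empirical law of the $m$ tip vectors, and return a closest candidate for that pair. If no pair qualifies, return any candidate.

*Proof of Theorem 3(a).* Let $P$ be the true law of one tip vector. Steps 1 and 2 describe the candidates with $K'\le K$ that give exactly $P$.

*Step 1: the joint law of rates and means.* The true history and such a candidate have at most $2K$ shifts between them. There are thus two cherries, of distinct ages $\tau_1$ and $\tau_2$, whose terminal branches carry no shift in either.

Let $Z_1,Z_2$ be the differences within these cherries. Let $Y^\circ$ be the tip vector with the two values in each of these cherries replaced by their average. Given the trait parameters, $Z_1$, $Z_2$ and $Y^\circ$ are independent Gaussians, by symmetry within each cherry. The vector $Y^\circ$ has mean $\mu$, and $Z_i$ has mean zero and variance

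$$h_i=\sigma^2(1-e^{-2\alpha\tau_i})/\alpha.$$

The ratio $h_1/h_2$ is strictly monotone in $\alpha$, because $z/(e^z-1)$ is strictly decreasing. So $h=(h_1,h_2)$ determines $(\alpha,\sigma)$, and with it the covariance $C(h)$ of $Y^\circ$. The characteristic function of $(Z_1,Z_2,Y^\circ)$ at $(z_1,z_2,\xi)$ is

$$\mathbb E\left[e^{-(z_1^2h_1+z_2^2h_2)/2}\;e^{i\xi\cdot\mu-\xi^{\mathsf T}C(h)\xi/2}\right].$$

For fixed $\xi$, uniqueness of Laplace transforms determines the complex measure

$$A\mapsto\mathbb E\bigl[\mathbf 1\{h\in A\}\,e^{i\xi\cdot\mu-\xi^{\mathsf T}C(h)\xi/2}\bigr].$$

Multiplying it by the known function $e^{\xi^{\mathsf T}C(h)\xi/2}$ determines the joint law of $(h,\mu)$. The candidate and the true history therefore give the same law to $(\alpha,\mu)$.

The true ages are distinct and $\Lambda$ has a density, so $\mu$ almost surely takes $K+1$ distinct values. Hence $K'=K$, all candidate ages are positive, and the tip clusters agree.

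Let $M(a)$ and $M'(a)$ be the spaces of possible means at rate $a$. Their dimensions are $R$ and $R'$. Almost surely $\mu\in M'(\alpha)$. By Fubini's theorem, $M(a)\subset M'(a)$ for a set of $a$ of positive measure, and then for all $a>0$ by analyticity. Thus $(K,R)$ is the first pair that admits an exact fit. For that pair, $M(a)=M'(a)$.

*Step 2: the shifts of an exact fit.* Define $U$, $L$ and $W$ as in Appendix S4, with $F_\infty$ in place of $F$. Tensions are unrestricted on bridges, so $M(a)$ is the image of $W(a)$. Letting $a\to\infty$ shows that $L$ is also spanned by $\mathbf 1$ and the vectors $\sum_l\Delta'_lu'_l$, with $\Delta'$ a tension of the candidate.

The candidate might have tied ages, so we check the hypothesis $N'\le N$ of Lemma 4. For each candidate age $\tau$, let $T_\tau$ consist of the vectors $\sum_l\Delta'_lu'_l$ for tensions supported on shifts of age $\tau$. Put $U'=\operatorname{span}(\mathbf 1)+\sum_\tau T_\tau$. This space lies in every $M'(a)$.

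If $e_0\mathbf 1+\sum_le_lu'_l\in U$, then $\bigl(e_l/(1-e^{-at'_l})\bigr)_l$ is a tension for all $a$. The functions $1/(1-e^{-a\tau})$ for distinct $\tau>0$ are linearly independent, as their expansions at infinity show. The part of $(e_l)$ at each age is therefore a tension, and $U\subset U'$.

At each age $\tau$, select shifts whose $u'_l$ form a basis of $\operatorname{span}(u'_l:t'_l=\tau)$ modulo $T_\tau$. The number selected is

$$N'=K+1-\dim U'\le K+1-\dim U=|F_\infty|.$$

No selected shift is a bridge, so its $u'_l$ is outside $L$. Every age that carries a shift on a cycle is represented.

Let $b'_l(e)$ be the coefficient of a selected $u'_l$ in $e$ modulo $U'$, and form $W'(a)$ from these terms. This map fixes $U'$. Modulo $U'$, it agrees with the candidate's mean map, which multiplies the coefficient of each $u'_l$ by $1-e^{-at'_l}$. Its image is therefore $M'(a)$.

Lemma 4 now shows that the ages of the candidate's shifts on cycles are exactly $\{t_k:k\in F_\infty\}$. Step 4 of Appendix S4 gives the positions of the anchored shifts.

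*Step 3: convergence.* There are finitely many parsimonious types. For each type the candidates form a compact space, with the weak topology on mixing laws, and the fitted law depends continuously on the candidate. By Step 1, the laws for all pairs preceding $(K,R)$ are at positive distance from $P$.

The expected squared distance from the empirical law to $P$ is at most $1/m$. With probability tending to one, the estimator therefore selects $(K,R)$ and its law lies within $2m^{-1/4}$ of $P$. By compactness, it converges in probability to the set of exact fits. Step 2 gives the stated conclusions. ∎

*Proof of Theorem 3(b).* Let $k$ be a bridge. Replace $t_k$ by a nearby age $t'_k$, multiply $\Delta_{kj}$ by $(1-e^{-\alpha_jt_k})/(1-e^{-\alpha_jt'_k})$, and keep the root optimum and all other magnitudes. The magnitudes still form a tension, and all means and covariances are unchanged. This smooth, invertible change of trait parameters takes $\Lambda$ to a law with a density. For $t'_k$ close enough to $t_k$, its support remains inside the box. ∎
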